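\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\theoremstyle{definition}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{define}{Definition}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{Privacy against Statistical Matching:\\ A Short Proof for Correlated Users}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An adversary who knows the habits of the users of a service can often recognize their anonymized data traces. Takbiri, Houmansadr, Goeckel and Pishro-Nik showed that correlation makes this much easier: among $n$ users with binary data, a member of a correlated group of size $s$ has no privacy after $n^{2/s+\alpha}$ observations. The existing proof recovers the association graph of the whole population and estimates the parameter of every user. In this paper, we give a short proof that needs neither step. Whatever the other traces are, a covariance test splits them into at most $n$ clusters, and one volume bound shows that the target group's random profile is unlikely to lie near any of them. The argument needs only $m/n^{2/s}\to\infty$, where $m$ is the number of observations. It also covers $r$-state data, Markov chains and obfuscation.
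\end{abstract}

\begin{IEEEkeywords}
Information Theoretic Privacy, Statistical Matching, Anonymization, Obfuscation, Inter-User Correlation.
\end{IEEEkeywords}

\section{Introduction}

Navigation, health and smart-home services collect long records of what their users do. Replacing names by pseudonyms gives limited protection, because the statistics of a record can be compared with what is already known about each person \cite{naini}. The basic question is how long a pseudonym can be kept before this comparison succeeds.

For $n$ independent users with binary data, the critical length is about $n^2$ samples \cite{montazeri,matching}. Takbiri, Houmansadr, Goeckel and Pishro-Nik \cite{isit} considered users who form correlated groups. Their main theorem \cite[Theorem 1]{isit} says that $cn^{2/s+\alpha}$ samples, for any $c,\alpha>0$, expose a member of a group of size $s$.

The proof appears in \cite{journal}, and the Gaussian versions \cite{gauss,learn} follow the same three steps. We know of no other proof. The first step reconstructs the entire association graph by controlling all empirical covariances at once. The second finds the target group by separating its parameters from those of the other groups and showing that the empirical means of every group are accurate. The third repeats the separation argument inside the target group.

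We keep the attack of \cite{journal}, which thresholds covariances and compares means up to a permutation, and we keep its count of $s!$ small cubes per group. The simplification comes from observing that \emph{the attack does not have to be right about anyone outside the target group}. We freeze the other traces, accept whichever clusters and means they produce, and use only the randomness of the target's own parameters. This is how wrong codewords are treated in Shannon's random coding argument \cite{shannon}: it is enough that they are few and independent of the word with which they are compared. The global reconstruction and the uniform estimation of means drop out, and the two separation arguments become one volume bound.

First, we prove the main theorem, with $n^\alpha$ replaced by any factor that tends to infinity. The complete proof is Section \ref{two}. Next, we carry it over to the models of \cite[Theorems 2--4]{isit}. Finally, the Appendix examines other readings of the model; nothing in the main text depends on it.

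\section{Framework}

We work in the setting of \cite{isit}. User $u\in\{1,\dots,n\}$ has a trace $X_u=(X_u(1),\dots,X_u(m))$ with entries in $\{0,\dots,r-1\}$, where $m=m(n)$. Limits are taken as $n\to\infty$. We write $a\ll b$ for $a/b\to0$, and ``w.h.p.'' for ``with probability tending to one.''

\textit{Data Samples Model:} User $u$ has a parameter $P_u\in[0,1]^d$, whose meaning is given with each model below. The parameters are independent and have a density bounded above by $\delta$. The lower bound on the density assumed in \cite{isit} is not needed.

\textit{Association Graph:} The graph $G$ joins two users when their simultaneous samples are dependent. Its components are called groups. The group of user $1$ is $S=\{1,\dots,s\}$, with $s$ fixed, and its \emph{profile} is $\bP=(P_1,\dots,P_s)$. The remaining users are \emph{outsiders}, and $\bW$ is the collection of their traces.

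Let $\mu$ be the joint law that governs the data of $S$. It is random, it determines $\bP$, and dependence within $S$ means dependence under $\mu$. How joint laws are generated is left implicit in \cite{isit}. We read the model as follows.
\begin{itemize}
\item[(M1)] The target group does not change as the population grows: the distribution of $\mu$ does not depend on $n$.
\item[(M2)] The target group is independent of the rest: $\bW$ is independent of $(\mu,X_1,\dots,X_s)$.
\end{itemize}
Nothing else is assumed about $\bW$. The Appendix shows that the theorem is false if either convention is simply dropped. It also shows that our argument works without them whenever the reconstruction step of \cite{journal} works.

\textit{Obfuscation Model:} When obfuscation is used, user $u$ draws $R_u$ uniformly from $[0,a_n]$ and alters each sample with probability $R_u$, using private independent randomness. The resulting trace is $Z_u$. Otherwise $Z_u=X_u$.

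\textit{Anonymization Model:} A uniformly random permutation $\Pi$ assigns pseudonyms, and the traces $Y_{\Pi(u)}=Z_u$ are released.

\textit{Adversary Model:} The adversary sees the released traces and knows $G$ and all parameters. Our attack uses only $s$ and $\bP$. It does not depend on the pseudonyms, so we analyze it with the true labels.

\begin{define}[\cite{isit}]
User $1$ has \emph{no privacy} if, for each $k$, the adversary has an estimate of $X_1(k)$ that is correct w.h.p.
\end{define}

\section{Breaking Anonymization for Correlated Users}

In this section there is no obfuscation.

\subsection{i.i.d. Two-State Model}
\label{two}

Here $r=2$ and $d=1$. Given $\mu$, the vectors $(X_1(k),\dots,X_s(k))$ are i.i.d. over time, and $X_u(k)\sim\mathrm{Bernoulli}(P_u)$. Two binary variables are dependent exactly when their covariance is nonzero. Write $\bar x$ for the average of a trace $x$. The empirical covariance of two traces is the symmetric quantity
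\[
C(x,y)=\frac1m\sum_{k=1}^m x(k)\bigl(y(k)-\bar y\bigr).
\]

\textit{The Attack:} \emph{Link} two traces if $|C|>\tau$, where $\tau=1/\log n$. A \emph{candidate} is an ordering of a component of size $s$ of the link graph, and its \emph{signature} is the vector of averages of its traces. Choose the candidate whose signature is nearest to $\bP$ in the maximum norm, and assign its traces to users $1,\dots,s$ in order. If there is no unique nearest candidate, guess.

\begin{lem}\label{component}
If $m\ge n^\gamma$ for some $\gamma>0$, then w.h.p. $S$ is a component of the link graph.
\end{lem}

\begin{proof}
Hoeffding's inequality \cite{hoeffding} says that a sum of $m$ independent variables, each confined to an interval of length one, differs from its mean by $t$ or more with probability at most $2e^{-2t^2/m}$.

Take $u\in S$ and $v\notin S$, and condition on $\mu$ and $\bW$. The weights $X_v(k)-\bar X_v$ are now constants in $[-1,1]$ that add up to zero. By (M2), $mC(X_u,X_v)$ is therefore a sum of the above kind with mean zero, and
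\begin{equation}\label{isolate}
\Prob\Bigl(\max_{u\in S,\,v\notin S}|C(X_u,X_v)|>\frac{\tau}{2}\Bigr)\le 2sn\,e^{-m\tau^2/2}\to0 .
\end{equation}
So w.h.p. no link leaves $S$. On each of the finitely many edges of $G$ inside $S$, the empirical covariance has a nonzero limit, by (M1) and the law of large numbers. Since $\tau\to0$, w.h.p. all these edges are links, and they connect $S$.
\end{proof}

\begin{thm}\label{main}
In the two-state model, user $1$ has no privacy if $m\gg n^{2/s}$. In particular, this holds for $m=cn^{2/s+\alpha}$ with $c,\alpha>0$.
\end{thm}

\begin{proof}
Choose $\varepsilon$ with $m^{-1/2}\ll\varepsilon\ll n^{-1/s}$. By Chebyshev's inequality,
\begin{equation}\label{accurate}
|\bar X_u-P_u|\le\varepsilon\quad\text{for all }u\in S,
\end{equation}
except with probability at most $s/(4m\varepsilon^2)\to0$.

Form the link graph of the outsiders alone. It has at most $n$ components, hence at most $s!\,n$ candidates. Let $B$ be the set of points of $[0,1]^s$ that are within $\varepsilon$ of the signature of one of these candidates, or have two coordinates within $2\varepsilon$ of each other. The set $B$ depends only on $\bW$, while $\bP$ is independent of $\bW$ and has density at most $\delta^s$. Bounding the volume of $B$ gives
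\begin{equation}\label{volume}
\Prob(\bP\in B)\le\delta^s\bigl(s!\,n(2\varepsilon)^s+4s^2\varepsilon\bigr)\to0 .
\end{equation}

Thus w.h.p. $S$ is a component, \eqref{accurate} holds, and $\bP\notin B$. Then $(1,\dots,s)$ is a candidate with signature within $\varepsilon$ of $\bP$, and it is the only one. Indeed, a candidate made of outsiders is excluded by $\bP\notin B$. Any other ordering of $S$ puts some $u'$ in a position $u\ne u'$, where
\[
|\bar X_{u'}-P_u|\ge|P_{u'}-P_u|-\varepsilon>\varepsilon .
\]
The attack therefore recovers the whole trace of every member of $S$.
\end{proof}

\textit{Discussion}: Avoiding the reconstruction of $G$ also removes a difficulty in the earlier proof. Suppose that the parameters are uniform and that every user has a neighbor. The smallest parameter has order $1/n$, so for $m\ll n$ the corresponding trace is w.h.p. identically zero. Its empirical covariances all vanish, and a covariance test misses its edges. The range $m\ll n$ is part of the theorem whenever $s\ge3$. Such mistakes have no effect on \eqref{volume}.

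The proof used very little about the data. For the remaining models, we record what it gives when $P_u\in[0,1]^d$. Allow any symmetric link rule that looks only at the two traces concerned, and form signatures from any statistic $T$ of a single trace.

\begin{lem}\label{general}
Suppose that the outsiders' released traces are independent of $\bP$, and that for some $\varepsilon\ll n^{-1/(ds)}$ the following hold w.h.p.:
\begin{itemize}
\item[(i)] $S$ is a component of the link graph;
\item[(ii)] $\|T(Z_u)-P_u\|_\infty\le\varepsilon$ for all $u\in S$.
\end{itemize}
Then w.h.p. the attack returns $Z_1,\dots,Z_s$.
\end{lem}

\begin{proof}
Define $B\subseteq([0,1]^d)^s$ as before, with blocks of $d$ coordinates in place of single coordinates. The bound \eqref{volume} becomes $\delta^s\bigl(s!\,n(2\varepsilon)^{ds}+s^2(4\varepsilon)^d\bigr)\to0$. The last paragraph of the proof of Theorem \ref{main} applies unchanged.
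\end{proof}

\subsection{i.i.d. $r$-States Model}
\label{rstate}

The samples of $S$ are again i.i.d. over time given $\mu$. Now $d=r-1$, and $P_u$ lists the probabilities of the states $1,\dots,r-1$. Let $C_{ij}(x,y)$ be the empirical covariance of the indicator sequences $\one\{x(k)=i\}$ and $\one\{y(k)=j\}$. Link $x$ and $y$ if $|C_{ij}(x,y)|>\tau$ for some states $i,j$.

\begin{thm}\label{rthm}
In the $r$-states model, user $1$ has no privacy if $m\gg n^{2/((r-1)s)}$.
\end{thm}

\begin{proof}
Two samples are dependent exactly when some pair of their indicators has nonzero covariance. Hence the proof of Lemma \ref{component} gives (i), with an extra factor $r^2$ in \eqref{isolate}. Let $T$ list the empirical frequencies of the states $1,\dots,r-1$. Chebyshev's inequality gives (ii) for any $m^{-1/2}\ll\varepsilon\ll n^{-1/(ds)}$, and Lemma \ref{general} applies.
\end{proof}

\subsection{Markov Chain Model}

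Given $\mu$, each trace in $S$ is now an irreducible, aperiodic Markov chain with a prescribed set $E$ of allowed transitions and any initial law. The vector $P_u$ lists its $d=|E|-r\ge1$ free transition probabilities.

The coupling of the chains is not specified in \cite{isit}. We take an edge $(u,u')$ in $S$ to mean that the dependence persists: given $\mu$, the empirical distribution of the pairs $(X_u(k),X_{u'}(k))$ converges in probability to a law that is not a product. This holds, for example, if the pair is jointly stationary and ergodic and its simultaneous samples are dependent.

\begin{thm}\label{markov}
In the Markov chain model, user $1$ has no privacy if $m\gg n^{2/((|E|-r)s)}$.
\end{thm}

\begin{proof}
Use the links of Section \ref{rstate}, and choose $m^{-1/2}\ll\varepsilon\ll n^{-1/(ds)}$. By (M1) and bounded convergence, it suffices to check (i) and (ii) for each fixed $\mu$. Fix $u\in S$, with transition matrix $Q$ and stationary law $\pi$. A finite irreducible aperiodic chain converges geometrically, so
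\[
K=\sum_{t\ge0}\max_{x,i}|Q^t(x,i)-\pi(i)|<\infty .
\]

For (i), condition on $\bW$ and take $v\notin S$. Then
\[
H:=mC_{ij}(X_u,X_v)=\sum_{k=1}^m w_k\bigl(\one\{X_u(k)=i\}-\pi(i)\bigr)
\]
with constants $w_k\in[-1,1]$; subtracting $\pi(i)$ changes nothing because $\sum_k w_k=0$. Given $X_u(1),\dots,X_u(t)$, the sum of the terms with $k\ge t$ has conditional mean at most $K$ in absolute value. So $|\mathbb{E}H|\le K$, and the Doob martingale of $H$ has increments bounded by $2K$.

By Azuma's inequality \cite{azuma}, a martingale with $m$ increments bounded by $L$ ends at distance $z$ or more from its start with probability at most $2e^{-z^2/(2mL^2)}$. Once $K\le m\tau/4$, this gives
\[
\Prob(|H|>m\tau/2)\le2e^{-m\tau^2/(128K^2)} .
\]
A union bound over $u,v,i,j$ replaces \eqref{isolate}. On each edge in $S$, some $C_{ij}$ has a nonzero limit, so (i) follows.

For (ii), let $N_{il}$ count the transitions from $i$ to $l$ in $X_u$, and put $N_i=\sum_lN_{il}$. Let $T$ list the ratios $N_{il}/N_i$ for the free transitions, with $0/0=0$. The quantity $N_{il}-Q(i,l)N_i$ is a sum of $m-1$ martingale differences bounded by one, so its second moment is at most $m$. Also $N_i/m\to\pi(i)>0$. Chebyshev's inequality now gives $|N_{il}/N_i-Q(i,l)|\le\varepsilon$ w.h.p., and Lemma \ref{general} applies.
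\end{proof}

\section{Breaking Anonymization and Obfuscation}

Noise added to the outsiders needs no analysis, since their traces were arbitrary to begin with. We only have to follow its effect on $s$ traces.

\begin{thm}\label{noise}
In each of the three models with obfuscation, user $1$ has no privacy if $m\gg n^{2/(ds)}$ and $a_n\ll n^{-1/(ds)}$.
\end{thm}

\begin{proof}
Take $\bW$ to be the obfuscated traces of the outsiders, for which (M2) still holds. Choose $m^{-1/2}+a_n\ll\varepsilon\ll n^{-1/(ds)}$. Before noise is added to $S$, the preceding proofs show that w.h.p. all empirical covariances between $S$ and $\bW$ have size at most $\tau/2$, each edge in $S$ has one of size at least $2\tau$, and (ii) holds with $\varepsilon/2$.

Let $D$ be the fraction of times at which some sample in $S$ is altered. Since $\mathbb{E}D\le sa_n$, both $D/\varepsilon$ and $D/\tau$ tend to zero in probability. The alterations move each empirical frequency by at most $D$ and each empirical covariance by at most $3D$. In the Markov model they move $N_{il}/m$ and $N_i/m$ by at most $2D$. As $N_i/m\to\pi(i)>0$, w.h.p. they move each ratio by at most $\varepsilon/2$.

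Hence (i) and (ii) hold w.h.p. for the obfuscated traces, and Lemma \ref{general} yields $Z_1$. Finally, $\Prob(Z_1(k)\ne X_1(k))\le a_n\to0$.
\end{proof}

\textit{Discussion}: The two-state case contains \cite[Theorem 4]{isit}, where $m=cn^{2/s+\alpha}$ and $a_n=c'n^{-1/s-\beta}$ with $\beta>\alpha/4$. Here any $\beta>0$ is enough.

\section{Conclusion}

The loss of privacy of a correlated group follows from three facts. Its traces form a cluster, the averages of that cluster are within about $m^{-1/2}$ of its profile, and $O(n)$ cubes of that width fill a vanishing part of $[0,1]^s$ once $m\gg n^{2/s}$. None of these facts requires a model for the rest of the population. In particular, under (M1) and (M2), nothing that the other users do independently of the group can protect it.

\appendix[Other Readings of the Model]

The graph $G$ records only pairwise dependence, so one could read the two-state model of \cite{isit} more loosely. Fix $G$ and draw the parameters independently. Let the vectors $(X_1(k),\dots,X_n(k))$ be i.i.d. from any law that has these marginals and this graph, where the law may depend on $n$ and on all the parameters. The volume argument still applies in the following cases.

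\begin{prop}\label{loose}
In this setting, let $m=cn^{2/s+\alpha}$ with $c,\alpha>0$. User $1$ has no privacy if either
\begin{itemize}
\item[(a)] (M1) holds and all groups have size $n^{o(1)}$, or
\item[(b)] w.h.p. every edge of $G$ has covariance at least $2m^{-1/4}$ in absolute value.
\end{itemize}
\end{prop}

\begin{proof}
Take $\tau=m^{-1/4}$ and $\varepsilon=m^{-1/2}\log n$. By Hoeffding's inequality, w.h.p. the time averages of all $X_u(k)$ and all $X_u(k)X_v(k)$ are within $\varepsilon$ of their means. Every empirical covariance then has error at most $3\varepsilon<\tau$, so every link is an edge. W.h.p. the edges in $S$ are links in case (a), and all edges are links in case (b).

In both cases $S$ is a component, and the outsider candidates belong to a list of at most $n^{1+o(1)}$ tuples determined by $G$. Define $B$ as before, but with cubes of radius $2\varepsilon$ centered at the parameter vectors of these tuples. It is independent of $\bP$ and has volume at most $n^{1+o(1)}(4\varepsilon)^s+4s^2\varepsilon\to0$. Conclude as in Theorem \ref{main}.
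\end{proof}

The test in \cite{journal} has threshold $m^{-1/5}$. By the error bound just used, it can recover $G$ w.h.p. only if (b) holds. So Proposition \ref{loose} covers every case in which that reconstruction succeeds.

\begin{prop}
The conclusion of Theorem \ref{main} can fail if only one of (M1) and (M2) is assumed.
\end{prop}

\begin{proof}
Take $s=2$, uniform parameters and $m=\lceil n^{3/2}\rceil$. Fix $\eta\in\{0,1\}$. Let $\nu_{p,q}$ be the law on $\{0,1\}^2$ with means $p,q$ and covariance $\eta pq(1-p)(1-q)$. Its four probabilities are polynomials that are positive on $(0,1)^2$.

Let $a$ be the odd-numbered outsider with parameter nearest to $P_1$, and $b$ the even-numbered outsider with parameter nearest to $P_2$. Give the pairs $(1,2)$ and $(a,b)$ the laws $\nu_{P_1,P_2}$ and $\nu_{P_a,P_b}$, with no other dependence. Both parameter gaps are $O(1/n)$ in probability. The relative entropy between the $m$-fold products of these laws is therefore $O(m/n^2)$ in probability.

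By Pinsker's inequality, exchanging the traces of the two pairs changes the joint law of parameters and data by $o(1)$ in total variation. The exchange is invisible after anonymization. So any estimate that equals $X_1(k)$ w.h.p. also equals $X_a(k)$ w.h.p. No such estimate exists, since $\Prob(X_1(k)\ne X_a(k))\to1/3$.

It remains to arrange a fixed graph in which $\{1,2\}$ is a group. Choose a set $A$ of users. At each time, with probability $m^{-2}$, replace the samples of all $v\in A$ by $\one\{U\le P_v\}$, using one fresh uniform variable $U$. This keeps the marginals, makes all covariances in $A$ positive, and changes the law of the data by at most $1/m$. With $\eta=0$ and $A=\{1,2\}$ we get a counterexample satisfying (M2). With $\eta=1$ and $A=\{3,\dots,n\}$ we get one satisfying (M1).
\end{proof}

\end{document}
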